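# The Sharp Constant in the Aharoni–Erdős–Linial Packing–Covering Bound, away from the Extreme Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**: Aharoni, Erdős and Linial proved that a hypergraph with $n$ vertices, $m$ edges and matching number $z$ has a cover of size at most $3\sqrt{nzL}$, provided $L=\log(m/\sqrt{nz})\ge 1$. We show that when $L\to\infty$ and $L=o(n/z)$ the largest possible covering number is $(1+o(1))c_z\sqrt{nL}$, uniformly in $z$. Here $c_1=1$ and $c_z-1/c_z=c_{z-1}$, so that $c_2$ is the golden ratio and $c_z\sim\sqrt{2z}$. A cover meeting the upper bound can be found in polynomial time.

## Introduction

A linear program and its dual have a common optimum, but once the variables are required to be integers the two optima may lie far apart. This article is about the size of that gap for packing and covering. Let $A$ be an $n\times m$ matrix of zeros and ones with no zero column, and put

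$$\begin{array}{ll} z=\max\ 1\cdot x\qquad\qquad & Z=\min\ y\cdot 1\\ Ax\le 1 & yA\ge 1\\ \textit{integer } x\ge 0 & \textit{integer } y\ge 0.\end{array}$$

The two rational relaxations have the same optimum $q$, and $z\le q\le Z$. We regard $A$ as a hypergraph $H$ whose vertices are the rows and whose edges are the columns. Then $z=z(H)$ is the matching number, $Z=Z(H)$ is the covering number and $q=q(H)$ is the fractional covering number. A hypergraph with $z=1$ is called *intersecting*.

Logarithms are natural, and throughout

$$L=\log\frac{m}{\sqrt{nz}}.$$

We consider two questions.

1) What is the largest covering number $T(n,m,z)$ of a hypergraph with at most $n$ vertices, at most $m$ edges and matching number at most $z$?

2) What is the largest covering number $T(n,m,z,q)$ if, in addition, the rational optimum is at most $q$?

Here $z$ is a positive integer, while the bounds $n,m,q$ may be real. The first question was studied by Aharoni, Erdős and Linial.

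**Theorem 1 [AEL1, AEL2]**: If $L\ge1$, then $Z\le\min(n,\,3\sqrt{nzL})$.

In [AEL1] this bound is shown to have the right order of magnitude for $m>en$, and the trivial bound $Z\le m$ to have the right order for $L<1$. The range $\sqrt{nz}\ll m\ll n$ is left open there.

The closest later work that we know of concerns $z=1$. Kahn [K], solving a problem of Erdős and Lovász [EL], constructed intersecting $r$-uniform hypergraphs with covering number $r$ and $O(r)$ edges. Alon, Bucić, Christoph and Krivelevich [ABCK] constructed intersecting hypergraphs on $n$ vertices with covering number above $r$ and $e^{O(r^2/n)}$ edges, for $\sqrt{n\log_2 n}\le r\le n/32$. Bucić, Jain and Sivashankar [BJS] obtained $r$-uniform ones with covering number $r$ and $(n/r)^{O(r^2/n)}$ edges, for $2r-1\le n\le O(r^2)$. These results concern orders of magnitude.

We determine the leading constant for every $z$ in the range $L\to\infty$, $L=o(n/z)$. For $L\geq 1$, this is exactly the range in which $\sqrt{nzL}$ is of smaller order than both trivial bounds $m$ and $n$. Define an increasing sequence by

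$$c_0=0,\qquad c_k-\frac1{c_k}=c_{k-1},\quad c_k>0\qquad(k\ge1).$$

Thus $c_1=1$, $c_2=(1+\sqrt5)/2$ and $c_3=2.095\ldots$. Squaring the recurrence gives $c_k^2=c_{k-1}^2+2-c_k^{-2}$. Hence $c_k^2\ge k$, and for $k\geq 1$

$$2k-1-\log k\le c_k^2\le 2k-1. \tag{1}$$

**Theorem 2**: Suppose a hypergraph has at most $n$ vertices, at most $m$ edges and matching number at most $z$. Then for every $0<u<m$,

$$Z\le c_z\sqrt{n\log(m/u)}+u .$$

In particular, if $L>0$, then $Z\le c_z\sqrt{nL}+\sqrt{nz}$. One can find in polynomial time a matching, of size $y$ say, and a cover whose size is at most $c_y\sqrt{n\log(m/u)}+u$ for all these $u$.

By (1), this replaces the $3$ in Theorem 1 by $1+\sqrt2$ for all $L\ge1$. Our main result is that the constants $c_z$ cannot be lowered.

**Theorem 3**: For every $0<\varepsilon<1$ there is a $K$ such that, for all $z\ge1$ and all $n,m$ with $K\le L\le n/(Kz)$,

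$$(1-\varepsilon)\,c_z\sqrt{nL}\ \le\ T(n,m,z)\ \le\ (1+\varepsilon)\,c_z\sqrt{nL}.$$

The case $z\ge2$ does not reduce to the intersecting case. As we note after the proof of Theorem 2, direct sums of intersecting hypergraphs satisfy $Z\le\sqrt{nzL}+\sqrt{nz}$ when $L>0$. So do all uniform hypergraphs, including the random examples of [AEL1]. Both kinds of construction therefore fall short for every $z\ge2$, by a factor which tends to $\sqrt2$. Our examples place intersecting families with different edge sizes on the same vertices.

Theorem 3 also gives the order of magnitude in all cases, including the range left open in [AEL1].

**Corollary**: For $1\le z\le\min(m,n)$, the number $T(n,m,z)$ lies between two positive absolute constant multiples of $\min\big(m,\ n,\ \sqrt{nz\max(1,L)}\big)$.

For the second question, the greedy algorithm of Johnson [J] and Lovász [Lo] gives $Z\le q\log(m/q)+q$. In the range of Theorem 3, and when $q/z$ is large, this inequality and Theorem 2 together give the asymptotic answer. We may assume $q\le\sqrt{nz}$, since every hypergraph satisfies this [AEL1].

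**Theorem 4**: For every $0<\varepsilon<1$ there is a $K$ such that, if $K\le L\le n/(Kz)$ and $Kz\le q\le\sqrt{nz}$, then

$$1-\varepsilon\ \le\ \frac{T(n,m,z,q)}{\min\big(q\log(m/q),\ c_z\sqrt{nL}\big)}\ \le\ 1+\varepsilon .$$

## Proof of Theorem 2

The algorithm is essentially that of [AEL1]: take the union of a matching of small edges and finish greedily. The gain comes from letting the meaning of "small" change at every step.

We first recall the standard estimate for the greedy algorithm, which repeatedly picks a vertex lying in the largest number of uncovered edges. If there are at most $m$ edges and a fractional cover of weight at most $q$, then for $0<u<m$ the number of vertices picked is at most

$$q\log(m/u)+u. \tag{2}$$

Indeed, when $x\geq 1$ edges are uncovered, some vertex lies in at least $\max(1,x/q)$ of them. So each step decreases $\Phi(x)=\int_0^x\min(1,q/s)\,ds$ by at least $1$, and $\Phi(m)\le u+q\log(m/u)$.

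Build a maximal matching $M_1,\dots,M_y$ by always taking a smallest edge disjoint from those already taken. For $0\le j\le y$ let $U_j=M_1\cup\dots\cup M_j$, and let $C_j$ consist of $U_j$ and a greedy cover of the edges which miss $U_j$. The algorithm returns the matching and the smallest of the covers $C_j$.

Fix $u$ and put $w=\sqrt{n\log(m/u)}$. Let $j\in\{0,\dots,y\}$ be largest such that $|M_i|\le w/c_{y-i+1}$ for all $1\le i\le j$. Since $1/c_k=c_k-c_{k-1}$,

$$|U_j|\le (c_y-c_{y-j})\,w .$$

If $j=y$, then $C_y=U_y$ has at most $c_yw$ vertices. Otherwise every edge missing $U_j$ has size at least $|M_{j+1}|>w/c_{y-j}$. These edges therefore have a fractional cover of weight at most $nc_{y-j}/w$, and (2) gives

$$|C_j|\le (c_y-c_{y-j})\,w+c_{y-j}\,w+u=c_yw+u .$$

As $y\le z$, the theorem follows. ∎

We now justify the remark following Theorem 3. Take $u=\sqrt{nz}$. If all edges have size $r$, then $Z\le\min(zr,\ nL/r+u)\le\sqrt{nzL}+u$. For a direct sum of at most $z$ intersecting hypergraphs, with $n_i$ vertices and $m_i$ edges, apply Theorem 2 to each summand with $um_i/m$ in place of $u$. This gives $Z\le\sum_i\sqrt{n_iL}+u\le\sqrt{nzL}+u$.

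## Proof of Theorem 3

The preceding proof suggests what an extremal example should look like. It should have edges of sizes $w/c_1,\dots,w/c_z$, and the cost of covering the small edges should add to the cost of covering the large ones. We build such an example in four steps.

a. We construct an intersecting family which misses small sets as often as a binomial random set does.

b. We compose two such families, and superpose $k$ compositions with widely separated densities. This gives the constant $c_k$, with exponentially many edges.

c. We use a product with a covering design to increase the number of vertices.

d. We choose the parameters uniformly in $z$.

Throughout, $0<\delta\le1/100$ is fixed and $[t]=\{1,\dots,t\}$. A *value* of a random set is a set which it equals with positive probability.

**Step a**: We sample sets at random and delete those which spoil the intersection property. Deletion is used for the same purpose in [ABCK, Proposition 2.9], for edges containing nearly half of the vertices. We need sparse edges.

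**Lemma 1**: Let $0<p\le\delta/8$ be fixed. For all sufficiently large $t$ there is a random set $F\subseteq[t]$ with the following properties.

(i) Any two values of $F$ intersect, and each has at least $(1-\delta)pt$ elements.

(ii) If $S\subseteq[t]$ and $|S|\le(1-\delta)pt$, then $\Pr(F\cap S=\emptyset)\ge\frac12(1-p)^{|S|}$.

(iii) If $Y\subseteq[t]$, $|Y|\le(1-2\delta)pt$ and $x\notin Y$, then $\Pr(x\in F\mid F\cap Y=\emptyset)\le(1+\delta)p$.

**Proof**: We use a standard inequality. Let $X_1,\dots,X_M\in[0,1]$ be adapted to a filtration, and let $\mu_i$ be the conditional expectation of $X_i$ given the past. Then

$$\Pr\Big(\sum X_i>2\sum\mu_i+t\Big)\le e^{-t}. \tag{3}$$

To see this, note that $e^x\le1+2x$ on $[0,1]$. Hence $\mathbb E\exp(\sum X_i-2\sum\mu_i)\le1$, and Markov's inequality applies.

Let $M=\lceil\exp((1-\delta/4)p^2t)\rceil$. Choose independent sets $R_1,\dots,R_M\subseteq[t]$, each containing each point independently with probability $p$. Call $R_i$ *large* if $|R_i|\ge(1-\delta/2)pt$. *Keep* the index $i$ if $R_i$ is large and meets every large $R_j$ with $j<i$.

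Fix $S$ with $|S|\le(1-\delta)pt$ and put $\pi=(1-p)^{|S|}$. All asymptotic estimates below are for $t\to\infty$ and are uniform in $S$. Since $1-p\ge e^{-p/(1-p)}$, we have $\pi\ge\exp(-(1-\delta/2)p^2t)$, and so

$$M\pi\ge\exp(\delta p^2t/4). \tag{4}$$

First consider

$$W=\sum_{j:\ R_j\text{ large}}(1-p)^{|R_j\setminus S|}.$$

Each term is at most $\beta=\exp(-\delta p^2t/2)$, and

$$\mathbb EW\le M(1-p^2)^{t-|S|}\le M\exp(-(1-p)p^2t)\le 2\exp(-\delta p^2t/8).$$

Apply (3) to the contributions of the $R_j$ to $W$, divided by $\beta$. Except with probability at most $e^{-t}$,

$$W\le2\,\mathbb EW+\beta t=o(1). \tag{5}$$

Next let $X_i$ indicate that $R_i$ misses $S$ and $i$ is not kept. Condition on $R_1,\dots,R_{i-1}$ and on $R_i\cap S=\emptyset$. Then $R_i$ is a binomial random subset of $[t]\setminus S$, of expected size at least $(1-\delta/8)pt$. By Chebyshev's inequality, it fails to be large with probability at most some $\theta=o(1)$. It misses an earlier $R_j$ with probability $(1-p)^{|R_j\setminus S|}$. Therefore $\mu_i\le\pi(\theta+W)$ for every outcome. By (3), except with probability at most $e^{-t}$,

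$$\sum X_i\le2M\pi(\theta+W)+t. \tag{6}$$

When (5) and (6) both hold, (4) shows that $\sum X_i=o(M\pi)$.

Finally, by Chernoff's inequality, the number of $R_i$ which miss $S$ differs from $M\pi$ by at most $M\pi/t$, except with probability at most $2\exp(-M\pi/(3t^2))\le e^{-t}$.

There are at most $2^t$ sets $S$, and $3\cdot2^te^{-t}<1$ for large $t$. So we can fix an outcome in which, for every such $S$, the number of kept indices $i$ with $R_i\cap S=\emptyset$ is $(1+o(1))M(1-p)^{|S|}$. The case $S=\emptyset$ says that $(1+o(1))M$ indices are kept. Let $F=R_i$ for a uniformly chosen kept index $i$. Then (i) holds, and

$$\Pr(F\cap S=\emptyset)=(1+o(1))(1-p)^{|S|}\qquad\text{whenever } |S|\le(1-\delta)pt .$$

This gives (ii). Applying it to $Y$ and $Y\cup\{x\}$ shows that the probability in (iii) is $p+o(1)$. ∎

**Step b**: This is the main step. Each family below is a random sample from a composition, or wreath product, of two intersecting families. That product goes back to [EL], and is also the main tool of [BJS].

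**Lemma 2**: Let $k\ge1$ be fixed and put $\gamma=\delta^{k+3}$. For every sufficiently large real $\lambda$ there is a hypergraph $H$ on $n_0$ vertices such that

(i) $(1-3\delta)\lambda\le\gamma^2n_0\le(1-2\delta)\lambda$;

(ii) $H$ has at most $e^{(1-\delta)\lambda}$ edges, each of size at least $(1-2\delta)\gamma n_0/c_k$;

(iii) $z(H)\le k$ and $Z(H)\ge(1-5\delta)\,c_k\gamma n_0$.

**Proof**: For $1\le i\le k$ put

$$g_i=\delta^{i+1},\qquad f_i=\frac{\delta^{k+2-i}}{c_i},$$

and let $f_0=0$. All these numbers are at most $\delta^2\le\delta/8$. Since $c_i\le2c_{i-1}$ for $i\ge2$, we have

$$f_{i-1}\le2\delta f_i,\qquad g_if_i=\frac{\gamma}{c_i}=\gamma(c_i-c_{i-1})\qquad(1\le i\le k). \tag{7}$$

Fix $N$, depending only on $k$ and $\delta$, so large that Lemma 1 supplies random sets $G_i\subseteq[N]$ with $p=g_i$ for every $i$. Put

$$t=\Big\lfloor\frac{(1-2\delta)\lambda}{\gamma^2N}\Big\rfloor,\qquad n_0=Nt.$$

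For large $\lambda$, (i) holds and Lemma 1 supplies random sets $F_i\subseteq[t]$ with $p=f_i$.

The vertex set is $[N]\times[t]$, and we call the sets $\{x\}\times[t]$ *blocks*. Define a random edge

$$E_i=\bigcup_{x\in G_i}\{x\}\times F_{i,x},$$

where the $F_{i,x}$ are copies of $F_i$, independent of each other and of $G_i$. By Lemma 1(i), any two values of $E_i$ use a common block and meet inside it. Each value has at least $(1-\delta)^2g_if_in_0\ge(1-2\delta)\gamma n_0/c_k$ vertices.

Let $\kappa_0$ be the least probability of a value of any of $G_1,\dots,G_k$, and put $\kappa=2^{-N}\kappa_0$. This positive number does not depend on $\lambda$.

*Claim.* If $S\subseteq[N]\times[t]$ and $|S|<(1-5\delta)c_k\gamma n_0$, then for some $j$

$$\Pr(E_j\cap S=\emptyset)\ge\kappa\, e^{-\gamma^2n_0}.$$

To prove the claim, let $s_x$ be the number of points of $S$ in block $x$. Put

$$Y_i=\{x\in[N]:\ s_x>(1-\delta)f_it\}\quad(1\le i\le k),\qquad Y_{k+1}=\emptyset .$$

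Then $Y_1\supseteq Y_2\supseteq\dots\supseteq Y_{k+1}$. Let $j$ be the largest index in $[k]$ with $|Y_j|\le(1-2\delta)g_jN$, and let $j=0$ if there is none.

We first show that the indices above $j$ account for a definite part of $S$. If $x\in Y_{j+1}$ and $l$ is largest with $x\in Y_l$, then

$$s_x>(1-\delta)f_lt\ge(1-\delta)\,t\sum_{i=j+1}^{l}(f_i-f_{i-1}).$$

Summing over $x$, and using (7) and the maximality of $j$, we get

$$\begin{aligned}\sum_{x\in Y_{j+1}}s_x&\ge(1-\delta)\,t\sum_{i=j+1}^k|Y_i|\,(f_i-f_{i-1})\\ &\ge(1-\delta)(1-2\delta)^2\,n_0\sum_{i=j+1}^kg_if_i\ \ge\ (1-5\delta)(c_k-c_j)\,\gamma n_0 .\end{aligned}$$

The assumption on $|S|$ now excludes $j=0$. Since $Y_{j+1}\subseteq Y_j$, it also gives

$$\sum_{x\notin Y_j}s_x<(1-5\delta)\,c_j\gamma n_0. \tag{8}$$

The set $Y_j$ is small enough for $G_j$ to avoid it. By Lemma 1(iii), conditional on $G_j\cap Y_j=\emptyset$, each $x\notin Y_j$ belongs to $G_j$ with probability at most $(1+\delta)g_j$. By (8) and averaging, $G_j$ has a value $G$, disjoint from $Y_j$, with

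$$\sum_{x\in G}s_x\le(1+\delta)(1-5\delta)\,g_jc_j\gamma n_0\le(1-f_j)\,g_jc_j\gamma n_0 .$$

Every $x\in G$ has $s_x\le(1-\delta)f_jt$, so Lemma 1(ii) applies in each block of $G$. Hence

$$\begin{aligned}\Pr(E_j\cap S=\emptyset)&\ge\kappa_0\prod_{x\in G}\tfrac12(1-f_j)^{s_x}\ \ge\ \kappa\exp\Big(-\frac{f_j}{1-f_j}\sum_{x\in G}s_x\Big)\\ &\ge\kappa\exp(-f_jg_jc_j\gamma n_0)\ =\ \kappa\, e^{-\gamma^2n_0}.\end{aligned}$$

This proves the claim.

Now let $H$ consist of $\lceil\kappa^{-1}n_0e^{\gamma^2n_0}\rceil$ independent samples of each of $E_1,\dots,E_k$. It is a union of $k$ intersecting families, so $z(H)\le k$. By (i), it has at most $e^{(1-\delta)\lambda}$ edges when $\lambda$ is large. A set $S$ as in the claim covers $H$ with probability at most $e^{-n_0}$. There are at most $2^{n_0}$ such sets, so for some outcome none of them is a cover. ∎

**Step c**: The covering estimate in the next lemma is a case of the known inequality $Z(H_1\times H_2)\ge q(H_1)Z(H_2)$ for direct products; see Berge and Simonovits [BS]. The use of designs with bounded block size to save edges is in the spirit of [K].

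**Lemma 3**: Let $2\le h\le v$, and let $\mathcal D$ be a family of $b$ subsets of $[v]$, each of size $h$, such that every pair of points lies in some member. Then for every hypergraph $H$ there is a hypergraph $H'$ with $b$ times as many vertices and at most $v$ times as many edges, such that

$$z(H')\le z(H),\qquad Z(H')\ge\frac vh\,Z(H).$$

The least edge size of $H'$ is at least $v/h$ times that of $H$.

**Proof**: Let $\mathcal D_a$ be the set of members of $\mathcal D$ containing $a$. Any two of the sets $\mathcal D_a$ intersect, and $|\mathcal D_a|\ge(v-1)/(h-1)\ge v/h$. If $V$ is the vertex set of $H$, let $H'$ have vertex set $\mathcal D\times V$ and edges $\mathcal D_a\times E$, where $a\in[v]$ and $E$ is an edge of $H$.

Two edges of $H'$ can be disjoint only if their second factors are disjoint, so $z(H')\le z(H)$. If $S$ covers $H'$, then for each $a$ the projection of $S\cap(\mathcal D_a\times V)$ to $V$ covers $H$. Summing over $a$ gives $h|S|\ge vZ(H)$. ∎

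We use the theorem of Erdős and Hanani [EH] (see also [R]): for fixed $h\ge2$ and $v\to\infty$, there are such families with $b=(1+o(1))\frac{v(v-1)}{h(h-1)}$. Fix $h=\lceil1/\delta\rceil+1$. For all large $v$ we may then take

$$b\le(1+3\delta)(v/h)^2. \tag{9}$$

**Step d**: We state the outcome in a form which also serves for Theorem 4.

**Lemma 4**: For every $0<\varepsilon<1$ there is a $K_0\ge1$ with the following property. For every integer $z\ge1$ and all reals $\lambda\ge K_0$ and $q\ge K_0z$, there is a hypergraph $H'$ with at most $q^2\lambda/c_z^2$ vertices and at most $qe^\lambda$ edges, such that

$$z(H')\le z,\qquad q(H')\le q,\qquad Z(H')\ge(1-\varepsilon)\,q\lambda .$$

**Proof**: Let $\delta=\varepsilon/100$. By (1), choose $k_1$ with $c_{k_1}^2\ge2(1-\delta)k_1$. If $z\le k_1/\delta$, put $k=z$ and $d=1$. Otherwise put $k=k_1$ and $d=\lfloor z/k_1\rfloor$, so that $dk\ge(1-\delta)z$. In both cases

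$$dk\le z,\qquad dc_k^2\ge(1-2\delta)\,c_z^2. \tag{10}$$

Only finitely many values of $k$ occur. So Lemma 2 applies to all of them once $K_0$ is large in terms of $\varepsilon$. Let $H,\gamma,n_0$ be as in that lemma, and put

$$v=\Big\lfloor\frac{(1-5\delta)\,qh\gamma}{dc_k}\Big\rfloor,\qquad Q=\frac vh\cdot\frac{dc_k}{\gamma}.$$

We have $q/d\ge K_0$, and $\gamma/c_k$ is bounded below by a positive number depending only on $\varepsilon$. For large $K_0$, therefore, $v\geq h$ is large enough for (9), and

$$(1-6\delta)q\le Q\le(1-5\delta)q .$$

Let $H'$ be obtained by applying Lemma 3 to the direct sum of $d$ copies of $H$. Then $z(H')\le dk\le z$. The number of edges is at most

$$vd\,e^{(1-\delta)\lambda}\le qh\,e^{(1-\delta)\lambda}\le qe^\lambda$$

when $K_0$ is large. By (9), (10) and Lemma 2(i), the number of vertices is

$$bdn_0\le(1+3\delta)\frac{Q^2\gamma^2n_0}{dc_k^2}\le\frac{1+3\delta}{1-2\delta}\cdot\frac{Q^2\lambda}{c_z^2}\le\frac{q^2\lambda}{c_z^2}.$$

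The fractional covering number is at most the number of vertices divided by the least edge size, so

$$q(H')\le\frac{(1+3\delta)(v/h)^2\,dn_0}{(v/h)(1-2\delta)\,\gamma n_0/c_k}=\frac{1+3\delta}{1-2\delta}\,Q\le q .$$

Finally,

$$Z(H')\ge\frac vh\,d\,(1-5\delta)\,c_k\gamma n_0=(1-5\delta)\,Q\gamma^2n_0\ge(1-14\delta)\,q\lambda .$$

This proves the lemma. ∎

To finish the proof of Theorem 3, take $K=\max(K_0^2,\varepsilon^{-2},2)$. Since $c_z\ge\sqrt z$, Theorem 2 gives

$$T(n,m,z)\le(1+L^{-1/2})\,c_z\sqrt{nL}\le(1+\varepsilon)\,c_z\sqrt{nL}.$$

For the lower bound put $q_0=c_z\sqrt{n/L}$. The inequalities $z\le c_z^2\le2z$ and $K\le L\le n/(Kz)$ give

$$K_0z\le q_0\le\sqrt{nz}.$$

Apply Lemma 4 with $q=q_0$ and $\lambda=L$. The resulting hypergraph has at most $n$ vertices, at most $q_0e^L\le m$ edges and matching number at most $z$. Its covering number is at least $(1-\varepsilon)q_0L=(1-\varepsilon)c_z\sqrt{nL}$. ∎

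**Proof of the Corollary**: The upper bound follows from $Z\le\min(m,n)$ and Theorem 2. For the lower bound, let $K\geq 2$ correspond to $\varepsilon=1/2$ in Theorem 3, and put $L'=\min(L,\,n/(Kz))$.

If $L'\ge K$, apply Theorem 3 with $m$ reduced to $e^{L'}\sqrt{nz}$. This gives

$$T(n,m,z)\ge\tfrac12\min\big(\sqrt{nzL},\ n/\sqrt K\big).$$

If $L'<K$, then $L<K$ or $n<K^2z$, so the expression in the Corollary is at most $K\min(m,\sqrt{nz})$. Here the example of [AEL1] for small $m$ suffices. Put $v=\lfloor\min(m/z,\sqrt{n/z})\rfloor\ge1$ and take $z$ disjoint one-point edges. If $v\ge2$, apply Lemma 3 to them, with $\mathcal D$ the family of all pairs in $[v]$. In either case $T(n,m,z)\ge vz/2\ge\frac14\min(m,\sqrt{nz})$. ∎

## Proof of Theorem 4

Take $K=\max(K_0^2,\varepsilon^{-2},2)$ and $q_0=c_z\sqrt{n/L}$ as before. Since $\log(m/q)\ge L\ge1/\varepsilon$, estimate (2) with $u=q$ gives $Z\le(1+\varepsilon)q\log(m/q)$. Together with Theorem 3, this is the upper bound.

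If $q\ge q_0$, the example used for Theorem 3 has rational optimum at most $q$, and so gives the lower bound. If $q<q_0$, put

$$\lambda=\min\big(\log(m/q),\ c_z^2n/q^2\big).$$

Then $\lambda\ge L\ge K_0$ and $q\ge K_0z$. Lemma 4 yields a hypergraph with at most $n$ vertices, at most $m$ edges, matching number at most $z$ and rational optimum at most $q$. Its covering number is at least

$$(1-\varepsilon)\,q\lambda=(1-\varepsilon)\min\big(q\log(m/q),\ c_z^2n/q\big).$$

This suffices, because $c_z^2n/q>c_z^2n/q_0=c_z\sqrt{nL}$. ∎

## Further directions for research

1) When $L$ is proportional to $n/z$ we have obtained only the order of magnitude of $T(n,m,z)$. Step b needs widely separated densities, which leave no room for a cover containing a fixed proportion of the vertices. What is the asymptotic value of $T(n,e^{\alpha n},2)/n$ as a function of $\alpha$?

2) When $m$ is proportional to $\sqrt{nz}$ we again have only the order of magnitude. What is the leading constant there?

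3) The proof gives a poor dependence of $K$ on $\varepsilon$. What is the true size of the error term in Theorem 3?

4) Is there a similar recurrence for the sharp constant when the packing constraint is $Ax\le s\cdot1$, for a fixed integer $s\ge2$?
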